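# THE INVERSE FRACTIONAL MATCHING PROBLEM IN DETERMINISTIC TIME $O(m^{1+\varepsilon})$

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Liu and Ma solved the inverse fractional matching problem in strongly polynomial time. For every fixed $\varepsilon>0$ we give a deterministic strongly polynomial algorithm which, given the union of the supports of the prescribed solutions, uses $O(m^{1+\varepsilon})$ operations on a graph with $m$ edges. The costs and the bounds on their changes are arbitrary real numbers. If changes are charged at integer prices of at most $K$, the running time gains a factor $\log 2K$. The method is a new algorithm for circulations with real costs and integer capacities. It also solves the inverse symmetric transportation problem, and gives deterministic $O(m^{1+\varepsilon})$ bounds for assignments and shortest paths with real costs.

## 1. Introduction

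Inverse network optimization goes back to the work of Burton and Toint [5] on shortest paths. Zhang, Liu and Ma [18] treated fractional matchings, and Ahuja and Orlin [2] developed a general duality approach. The method of [18] consists of a circulation problem on a bipartite network followed by a shortest path problem, and its main conclusion is that the inverse problem is strongly polynomial. Here we bring the running time arbitrarily close to linear, without randomization.

Let $(V,E)$ be an undirected graph with $n$ nodes, $m$ edges and real costs $c_e$, and let $E_i$ be the set of edges at node $i$. The fractional matching problem is

(PFM)
$$\text{Min}\ \sum_{e\in E}c_ex_e\qquad\text{s.t.}\quad \sum_{e\in E_i}x_e=1\ \ (i\in V),\qquad x\ge0 .$$

We are given feasible solutions $x^1,\dots,x^r$, and $S$ denotes the union of their supports. We are also given bounds $c_e^-\le c_e\le c_e^+$, possibly infinite, and integer prices $0\le g_e^+,g_e^-\le K$, where $K\ge1$. Writing $t_+=\max(t,0)$, the inverse problem is

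(IFM)
$$\begin{aligned}\text{Min}\quad&\sum_{e\in E}\big(g_e^+(c_e^*-c_e)_++g_e^-(c_e-c_e^*)_+\big)\\ \text{s.t.}\quad&c^-\le c^*\le c^+,\qquad x^1,\dots,x^r\text{ are optimal for the costs }c^*.\end{aligned}$$

The problem of [18] has unit prices and symmetric bounds. Our algorithms only add, subtract, halve and compare the real data. All their other operations are on integers whose length is logarithmic in $m$ and in the integer data.

**THEOREM 1.** *For every fixed $\varepsilon>0$ there is a deterministic algorithm which, given $S$, solves* (IFM) *or shows it to be infeasible in $O(m^{1+\varepsilon}\log 2K)$ operations. On rational input all intermediate numbers have polynomial size. In particular, the problem of* [18] *has a strongly polynomial algorithm with $O(m^{1+\varepsilon})$ operations.*

This follows from a result on flows.

**THEOREM 2.** *For every fixed $\varepsilon>0$, a minimum cost circulation and optimal potentials can be found deterministically in $O(m^{1+\varepsilon}\log 2U)$ operations, in a network with $m$ arcs, real costs and integer capacities at most $U$.*

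With Orlin's algorithm [13], the method of [18] takes $O(m\log n\,(m+n\log n))$ operations. For integer data, minimum cost flows can be found in almost linear time [6], also deterministically [4], and in near linear expected time [17]. Those bounds grow with the number of digits of the costs.

For real data even the shortest path step is a bottleneck, since it involves negative lengths. Fineman [9] improved the Bellman–Ford bound $O(mn)$, and Hair, Li, Li and Zhang [10] reached $m^{1+o(1)}$, both with randomized algorithms. On sparse graphs we know of no earlier deterministic algorithm with a subquadratic exponent for that step, for the assignment problem with real costs, or for (IFM).

We borrow several ideas. The bipartite network is that of [18], and fixing arcs scale by scale is due to Tardos [16]. Our cut steps and main data structures come from the dual interior point method of van den Brand et al. [3]. Rebuilding a hierarchy of approximations is a technique of [4, 6]. Lemma 3 is in the spirit of almost-everywhere agreement [8], and its greedy routing is a standard device in expander algorithms.

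The new ingredients are a deterministic sparse approximation of the costs that remains relevant until many arcs have been fixed, and a descent that works with such a sparse vector in amortized time nearly proportional to its support. A single potential function pays for the descent at all cost scales.

Section 2 reduces (IFM) to a flow problem, and Section 3 collects the tools. Section 4 constructs the sparse approximation and Section 5 describes the descent. Section 6 combines them, and Section 7 treats the symmetric transportation problem and other consequences.

## 2. Inverse minimum fractional matching

For a potential $p$ on the nodes of a network, put $\nabla p_e=p(j)-p(i)$ for each arc $e=(i,j)$. By duality, the optimal potentials of a circulation problem with costs $c$ and capacities $u$ are the minimizers of $\sum_e u_e(\nabla p_e-c_e)_+$.

**LEMMA 1.** *Problem* (IFM) *reduces in $O(m)$ operations to finding optimal potentials for a circulation problem with $O(m)$ arcs and integer capacities $O(mK)$.*

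PROOF. By complementary slackness, all the prescribed solutions are optimal for $c^*$ exactly when some $y$ satisfies $y_i+y_j\le c_e^*$ on every edge $e=[ij]$, with equality on $S$. Given $y$, the best choice is $c_e^*=y_i+y_j$ on $S$ and $c_e^*=\max(c_e,y_i+y_j)$ elsewhere. We must therefore minimize $\sum_e h_e(y_i+y_j)$, where

- for $e\in S$, $h_e(t)=g_e^+(t-c_e)_++g_e^-(c_e-t)_+$ on $[c_e^-,c_e^+]$;
- for $e\notin S$, $h_e(t)=g_e^+(t-c_e)_+$ on $(-\infty,c_e^+]$;

and $h_e=\infty$ outside these intervals.

As in [18], split each node $i$ into $i'$ and $i''$, and minimize
$$\sum_{e=[ij]}\big(h_e(p(j'')-p(i'))+h_e(p(i'')-p(j'))\big).$$
A vector $y$ gives a potential of twice its value, by $p(i'')=y_i=-p(i')$. By convexity, a potential gives a vector of at most half its value, by
$$y_i=(p(i'')-p(i'))/2. \tag{1}$$

The term $h_e(p(j'')-p(i'))$ is represented by two arcs $(i',j'')$ with (cost, capacity) equal to $(c_e,g_e^+)$ and $(c_e^+,\infty)$. If $e\in S$ we add two arcs $(j'',i')$ with data $(-c_e,g_e^-)$ and $(-c_e^-,\infty)$. Arcs of infinite cost are omitted.

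Replace each infinite capacity by one plus the sum of the finite ones. If (IFM) is feasible, no cycle of formerly uncapacitated arcs has negative cost. Cycle decomposition then gives an optimal circulation saturating none of them, so every optimal potential obeys their constraints. If the computed potential violates one of these constraints, (IFM) is infeasible. ∎

The main task will be the following problem.

(Q) *Find a minimum cost flow in a feasible network with at most $m$ nodes and $m$ arcs, integer supplies, capacities $u_e\in\{1,\dots,m\}$ and real costs $c_e$.*

By subdividing arcs and increasing $m$, we may assume that the network is simple and that $m$ is large.

## 3. Tools

Fix $0<\delta\le1/20$. Let $k$ and $Q$ be powers of two with $m^\delta\le k<2m^\delta$ and $m^9\le Q<2m^9$, and put $\eta=1/k$ and $\rho=1/k^2$. We shall solve (Q) in $mk^{O(1)}$ operations. Implied constants may depend on $\delta$, *except for the exponent in $k^{O(1)}$, which is absolute*.

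For vectors on the arcs of a graph $H$, write $a\equiv a'$ if $a-a'=\nabla p$ for some $p$. Put
$$\|a\|_w=\sum_e w_e|a_e|,\qquad \nu_H(a)=\min_p\|a+\nabla p\|_\infty .$$
The seminorm $\nu_H$ does not increase when arcs are deleted. Let $\partial C$ denote the set of arcs with exactly one end in $C$.

We use the following deterministic results, for graphs of polynomial size and numbers of $O(\log m)$ bits. One quantity $\gamma=m^{o(1)}$ bounds all their overheads.

**(T1)** A minimum cost flow problem with $t$ arcs and integer data can be solved in time $\gamma t$ [4]. A second call gives integral optimal potentials, as in Section 6.

**(T2)** For a connected weighted graph undergoing edge insertions and deletions, a weighted tree containing its nodes can be maintained explicitly in amortized time $\gamma$. The minimum cut between any two disjoint sets of graph nodes is, in the tree, between $1$ and $\gamma$ times its value in the graph [3, Definition 1.4 and Section 4].

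**(T3)** Consider a weighted graph and a node vector $d$ of sum zero, both undergoing updates. One can maintain an implicit set $C$, the value $d(C)$, and a number $\bar u\ge w(\partial C)$ such that
$$|d\cdot q|\le\gamma\,\frac{d(C)}{\bar u}\,\|\nabla q\|_w\quad\text{for all }q.$$
The structure also stores a potential $y$, which can be queried. A *toggle* adds a chosen $t\in(0,1/\bar u]$ to $y$ on $C$. It reports every edge for which $w_e\nabla y_e$ has moved by at least $\rho$ since its insertion or last report. Operations take amortized time $\gamma$, and toggles with their reports take amortized time $\gamma/\rho$ [3, Section 5].

**(T4)** From a graph with $t$ edges one can remove, in time $\gamma t$, at most $\psi t$ edges so that every component has conductance at least $\psi/\gamma$ [7]. If $t'\le\phi t/10$ edges are deleted from a graph with $t$ edges and conductance $\phi$, then outside a node set of volume at most $8t'/\phi$ there remains a graph of conductance at least $\phi/6$, hence of diameter $O(\phi^{-1}\log m)$ [14].

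**(T5)** Under edge deletions, $\gamma$-approximate distances can be queried with amortized time $\gamma$ per operation. A path no longer than the estimate can be output in time $\gamma$ per edge [12].

Bounds stated for about $m$ updates extend to longer sequences by periodic restarts. We also use dynamic trees and dynamic connectivity [11, 15].

Let $\xi\le m^{-5}$ be an inverse polynomial, to be chosen in Section 5. The *star* consists of edges of weight $\xi/m$ from a new node to all nodes. Potentials are taken to be zero at its centre.

**LEMMA 2.** *There is a structure that holds a weighted arc set $F$ and a potential $y$, with amortized time $m^{o(1)}$ for insertions, deletions and queries of $y$. Given a node set $V_0$, it returns in amortized time $m^{o(1)}|V_0|$ a tree $T$ with $O(|V_0|)$ nodes, including $V_0$, whose weights $\omega_f$ are powers of two. It also provides a map $\kappa$ from all network nodes to $T$, which fixes $V_0$ and can be evaluated in time $m^{o(1)}$. The following hold.*

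(a) *The arcs of $F$ whose ends are mapped to different sides of an edge $f$ of $T$ have total weight at most $\omega_f$.*

(b) *Every potential $q$ agrees on $V_0$ with a potential $q'$ on $T$ such that $\|\nabla q'\|_\omega\le2\gamma(\|\nabla q\|_{w,F}+\xi\|q\|_\infty)$. If $q$ has values in $\{0,1\}$, so has $q'$.*

(c) *Until the next insertion or request for a tree, we can* shift *$y$ by an amount $t$ on the nodes mapped to one side of $f$. This takes amortized time $m^{o(1)}(1+|t|\omega_f)/\rho$, with reports as in* (T3).

PROOF. Maintain the tree $T_0$ of (T2) for $F$ together with the star, passing updates to it only when a tree is requested. Using dynamic trees, take the subtree spanning $V_0$ and replace each maximal path through nonterminal nodes of degree two by its lightest edge. Cap the weights at the total graph weight and round them up to powers of two. This is $T$. Each component of $T_0$ minus the chosen edges contains one node of $T$, which defines $\kappa$. The lower bound in (T2) gives (a).

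For (b), choose for each $t$ the smallest minimum cut of $T_0$ whose trace on the graph nodes is $\{q>t\}$. These sets are nested, by submodularity. Take them as the level sets of $q'$, integrate the upper bound in (T2) over $t$, and restrict $q'$ to $T$.

For (c), run (T3) on the union of $F$ and $T_0$, subdividing tree edges if necessary. Give the edges of $T_0$ a polynomial weight larger than $2\gamma$ times any possible $\omega_f$. To shift across $f$, temporarily give $f$ the weight $\omega_f$, and put $d=\pm1$ at its ends and $d=0$ elsewhere. By (a), the cut defined by $f$ has weight at most $2\omega_f$. Hence $d(C)=1$ and $\bar u\le2\gamma\omega_f$. No other tree edge can cross $C$, so $C$ is the desired side of $f$. Now $O(1+\gamma|t|\omega_f)$ toggles suffice. A negative shift is a positive shift of the other side, up to an irrelevant constant. ∎

A sequence of shifts that changes $w_e\nabla y_e$ by at least $2\rho$ must report $e$.

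## 4. Sparse approximation of the costs

We first look for a potential that nearly cancels a cost vector on most arcs, and does about as well as if a small unknown set $D$ of arcs had been deleted.

**LEMMA 3.** *Let $1\le s\le m$, and let $H$ be a multigraph with at most $3s$ arcs and real costs $a$. In $sk^{O(1)}$ operations we can find a potential $p$ and mark at most $s/k$ arcs, so that the largest value $\beta_0$ of $|a_e+\nabla p_e|$ on an unmarked arc satisfies*
$$\beta_0\le m\,\nu_{H-D}(a)\qquad\text{whenever }|D|\le s/k^{17}.$$

PROOF. Subdivide each arc into three, putting its cost on one part. An arc will be marked if any of its parts is. This affects only constants, so it suffices to prove $\beta_0=O(k^3)\nu_{H-D}(a)$ in the resulting simple graph. By (T4), mark and remove at most $s/(2k)$ arcs so that all components have conductance at least $k^{-2}$. We treat each component separately. Let it have $t\ge1$ arcs.

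*Routing.* Choose $h=O(1)$ with $2t\le k^h\le2kt$. Distribute the *words* of $\{1,\dots,k\}^h$ as evenly as possible over the $2t$ arc ends, so that each word is located at a node. A *link* joins two words differing in one coordinate. There are at most $hk^2t$ links.

Process the links in turn with (T5). If the estimated distance between the two locations is at most $k^3$, route the link on the returned path and give it the signed cost of that path. Otherwise give it cost zero. Delete an arc from the routing graph once it has been used $k^{11}$ times.

At most $hk^{-6}t$ arcs are deleted. By (T4), all links are routed except those with a word located in a certain node set of volume at most $8hk^{-4}t$. That set holds a fraction $O(k^{-4})$ of the words.

*A potential on the words.* A *block of order $i$* is obtained by fixing all but the first $i$ coordinates. In such a block, take a uniform word and resample one specified coordinate uniformly. The *measure* of a set of links is the probability that this move follows a link of the set, summed over the $i$ coordinates. Put
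$$\mu=k^{-3},\qquad b_0=0,\qquad \phi_i=2i(b_{i-1}+\mu)+\mu,\qquad b_i=\phi_i+\mu .$$

Blocks of order zero get potential zero. A block of order $i$ has $k$ sub-blocks, and each gives a candidate: keep the potential of that sub-block, and extend it to every other word so that the link from the sub-block to that word has reduced cost zero. The *score* of a candidate is the least $\tau\ge0$ such that the links with absolute reduced cost above $\tau$ have measure at most $\phi_i$. Keep a candidate of least score.

Finally, give each node a median of the potentials of the words located there. Over all components together, mark the $\lfloor s/(2k)\rfloor$ arcs of largest absolute reduced cost. The whole computation takes $sk^{O(1)}$ operations.

*Analysis.* Fix $D$, and let $p^\circ$ attain $\nu^\circ=\nu_{H-D}(a)$. Components in which $D$ occupies more than a fraction $k^{-14}$ of the arcs have at most $s/k^3$ arcs in total. Consider any other component.

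Call a link *faulty* if it is unrouted or its path meets $D$. The faulty links have measure $O(k^{-4})\le\mu$. Every other link has absolute reduced cost at most $\theta=k^3\nu^\circ$ under $p^\circ$. Put $\theta_0=0$ and $\theta_i=i(2\theta_{i-1}+4\theta)$.

We claim that if the faulty links of a block of order $i$ have measure at most $\mu$, then $p-p^\circ$ is within $\theta_i$ of one constant on all but a fraction $b_i$ of its words.

This is clear for $i=0$. For $i>0$, averaging gives a sub-block whose faulty links have measure at most $\mu$, and from which a random move in coordinate $i$ is faulty with probability at most $\mu$. By induction, its candidate differs from $p^\circ$ by a constant, up to $\theta_{i-1}+\theta$, on all but a fraction $b_{i-1}+\mu$ of the words. Its score is therefore at most $2\theta_{i-1}+3\theta$, and so is the score of the chosen candidate.

For the chosen candidate, then, $|\nabla(p-p^\circ)|\le2\theta_{i-1}+4\theta$ outside a set of links of measure $b_i$. Join two independent uniform words by changing their coordinates in order. This path meets the exceptional set with probability at most $b_i$. Fixing a suitable first word proves the claim.

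We have $b_h=O(k^{-3})$ and $\theta_h=O(\theta)$. The median at a node can be wrong by more than $\theta_h$ only if at least half of its words are wrong. Such nodes have volume at most $8b_ht$. Hence, over all components, only $O(s/k^3)$ arcs have absolute reduced cost above $\nu^\circ+2\theta_h$. All of them are marked. ∎

From now on $G$ denotes the graph of arcs of (Q) that have not yet been fixed, and $\nu=\nu_G$. We keep $G$, with unit weights, in one copy of the structure of Lemma 2.

**LEMMA 4.** *Let $1\le s\le m$, and let $a$ be given by at most $s$ nonzero entries. In $sk^{O(1)}$ amortized operations we can find a vector $a'$ with at most $s/k$ nonzero entries and a number $\beta\ge0$ such that*
$$\nu(a-a')\le\beta,\qquad \beta\le Q\,\nu_{G-D}(a)\quad\text{whenever }|D|\le s/k^{18}.$$

PROOF. Let $A$ be the support of $a$ in $G$. Temporarily remove it from the structure, so that $F=G-A$, and request a tree $T$ for the ends of $A$. Replace weights below $1$ by $0$. Property (a) still holds.

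Root $T$ and process its edges from the leaves upward, forming *pieces* by contraction. The *mass* of a piece is the number of ends of $A$ in it, plus the weight of the kept edges hanging from it. Keep an edge $f$ if $\omega_f$ is at most half the mass of the current piece below it, and contract it otherwise. The total kept weight $\Omega$ satisfies $\Omega\le(2s+\Omega)/2$, so $\Omega\le2s$.

Form $H$ on the pieces from the arcs of $A$ and from $\omega_f$ copies, of cost zero, of each kept edge $f$. Apply Lemma 3, and extend $p$ to the network by $\kappa$.

Let $Z$ consist of the marked arcs of $A$ and the arcs of $F$ that cross a kept edge all of whose copies are marked. By (a), $|Z|\le s/k$. The latter arcs can be listed by a unit shift across each such edge. Let $a'$ equal $a+\nabla p$ on $Z$ and zero elsewhere. Outside $Z$ we have $|a_e+\nabla p_e|\le O(s)\beta_0$, so $\beta=m^2\beta_0$ gives the first inequality.

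Now let $p^\circ$ attain $\nu^\circ=\nu_{G-D}(a)$. It varies by at most $m\nu^\circ$ on each component of $F-D$. Make it constant on each of them. Then $|a_e+\nabla p^\circ_e|\le3m\nu^\circ$ on $A\setminus D$.

Apply (b) to the indicator of each component, and let $B$ be the union of the resulting tree cuts. Its weight is at most $2\gamma(2|D|+m\xi)$. Being an integer, this weight is at most $5\gamma|D|$. Each component of $T-B$ contains terminals from at most one component of $F-D$. Give it the corresponding value of $p^\circ$, or zero if it has no terminal. Give each piece the value of its top node.

Let $D'$ consist of the following arcs of $H$:

- the arcs of $A\cap D$;
- the copies of kept edges in $B$;
- for each contracted $f\in B$, the arcs attached to the part of its piece below $f$.

The third kind contributes fewer than $2\omega_f$ arcs for each $f$. Thus $|D'|\le11\gamma|D|\le s/k^{17}$. All other arcs of $H$ have absolute reduced cost at most $3m\nu^\circ$. Lemma 3 gives $\beta\le3m^4\nu^\circ\le Q\nu^\circ$. ∎

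## 5. Fixing arcs by descent

### The trial flow

For the analysis, choose an integral optimal flow $x^*$ of (Q) and optimal reduced costs $\tilde c\equiv c$. Arcs will be fixed at $0$ or $u_e$. In this section we assume that all fixings so far agree with $x^*$. Lemma 7 will justify this.

Each arc carries a number $z_e$, initially zero. Define
$$X_e(z)=\begin{cases}1/(z+2/u_e),&z\ge0,\\ u_e-1/(|z|+2/u_e),&z\le0.\end{cases}$$
To *refresh* $e$, record $\bar z_e=z_e$ and proceed as follows.

- If $\bar z_e\ge m^3$, fix $\bar x_e=0$. If $\bar z_e\le-m^3$, fix $\bar x_e=u_e$. In either case $e$ leaves $G$ and $z_e$ is frozen.
- Otherwise let $w_e$ be the largest power of two not exceeding $1/(|\bar z_e|+2/u_e)$. Let $\bar x_e$ be $X_e(\bar z_e)$, rounded towards $u_e/2$ to a dyadic number with error at most $\rho m^{-4}$.

All arcs are refreshed at the start. On $G$ we have $m^{-4}\le w_e\le\min(\bar x_e,u_e-\bar x_e)$. We shall maintain
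$$w_e|z_e-\bar z_e|=O(\rho). \tag{2}$$

Progress is measured by $\Phi=\sum_e\Phi_e$, where
$$\Phi_e=\int_0^{z_e}(x_e^*-X_e(t))\,dt=\begin{cases}x_e^*z_e-\ln(1+u_ez_e/2),&z_e\ge0,\\ (u_e-x_e^*)|z_e|-\ln(1+u_e|z_e|/2),&z_e\le0.\end{cases}$$
A *step* adds to $z$ a vector $\Delta$ on $G$ with $\|\Delta\|_w\le\rho$. Since $|X_e'(z)|=(|z|+2/u_e)^{-2}$, condition (2) gives $|X_e-\bar x_e|=O(\rho w_e)$ throughout the step. Hence $\Phi$ changes by at most
$$-(\bar x-x^*)\cdot\Delta+O(\rho^2). \tag{3}$$

Let $d$ be the net inflow of $\bar x$ minus the required net inflow. Then $(\bar x-x^*)\cdot\nabla q=d\cdot q$ for every $q$. Maintain (T3) for $d$ on $G$ together with the star. While $d(C)\ge\eta\bar u/(2\gamma)$, perform a *cut step*: toggle by a power of two $t\in(\rho/(2\bar u),\rho/\bar u]$, and add $t\nabla1_C$ to $z$. When no cut step is available,
$$|(\bar x-x^*)\cdot\nabla q|\le\eta\|\nabla q\|_w\qquad\text{for all }q. \tag{4}$$
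Indeed, $d$ sums to zero on each component of $G$, so we may assume that $q$ vanishes somewhere in each component. The star then contributes at most $\xi m^5\|\nabla q\|_w\le\|\nabla q\|_w$ to the norm in (T3).

### The procedure REDUCE

Let $a$ have support $A$ with $|A|\le s$. Contract the components of $G-A$, and choose a potential cancelling $a$ on a spanning forest of the contracted graph. This gives a *normal form* $\hat a\equiv a$ supported in $A$, computable in $sm^{o(1)}$ amortized operations by dynamic connectivity. Each nonzero entry is the signed cost of a cycle of $G$, so
$$\nu(a)\le\|\hat a\|_\infty\le m\,\nu(a).$$

The procedure $\mathrm{REDUCE}(a,s,\sigma)$ is called with $\sigma>0$ and
$$\nu(c-a)\le\sigma/Q,\qquad \nu(a)\le5Q^2\sigma. \tag{5}$$
It first computes $a^\circ=\lfloor Q\hat a/\sigma\rfloor$. The entries are polynomially bounded integers, so binary search finds each in $O(\log m)$ operations. It then performs *rounds* until the current normal form of $a$ has no entry larger than $\sigma$ in absolute value. On return, $\nu(a)\le\sigma$.

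Put $L=\max(1,\lceil\log_ks\rceil)=O(1)$. A round has $k^L$ *cost steps*, each preceded by cut steps until (4) holds. For $0\le j\le L$, divide the cost steps into consecutive *epochs of level $j$*, each of length $\ell_j=k^{L-j}$. Level $j\ge1$ is rebuilt immediately before the first cost step of each of its epochs. Simultaneous rebuilds are done in increasing order of $j$.

Level $j\ge1$ holds a potential $p^j$, a vector $r^j$, a number $\lambda_j$, an arc set $Z_j$, and its own copy of the structure of Lemma 2. The set $Z_0$ starts each round as the support of $a^\circ$. Every refreshed arc is added to all the sets $Z_j$. Let $\bar r^j$ denote $r^j$ with its entries on the current $Z_j$ replaced by zero. All vectors are restricted to the current $G$.

Level $j$ is rebuilt as follows.

(i) Let $A_j$ be the current $Z_{j-1}$, and put
$$v^j=a^\circ+\sum_{1\le i<j}(\nabla p^i-\bar r^i). \tag{6}$$

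(ii) If $j=L$, or if this is the first epoch within its parent epoch, put $Y_j=\emptyset$. Otherwise let $Y_j\subseteq A_j$ be the set of arcs refreshed since level $j$ was last rebuilt.

(iii) Update the structure so that $F=G-A_j$, and request a tree for the ends of $A_j$. By (T1), find an integral potential $p^j$ on the tree minimizing
$$\|\nabla p\|_\omega+\sum_{e\in A_j\setminus Y_j}w_e|v^j_e+\nabla p_e|.$$
This is the dual of a circulation problem. Let $\lambda_j$ be the minimum, extend $p^j$ by $\kappa$, and put $r^j=v^j+\nabla p^j$.

(iv) Let $Z_j$ consist of $Y_j$ and the *heavy* arcs, namely those outside $Y_j$ with $w_e|r^j_e|>\lambda_j/\ell_j$.

The vector $v^j$ is supported in $A_j$. This is clear for $j=1$. For $j>1$, an arc outside $Z_{j-1}$ has not been refreshed since level $j-1$ was rebuilt, so (6) gives $v^j_e=v_e^{j-1}+\nabla p_e^{j-1}-r_e^{j-1}=0$.

By Lemma 2(a), $r^j$ has norm at most $\lambda_j$ on $G-Y_j$. So there are at most $\ell_j$ heavy arcs, and $\|\bar r^j\|_w\le\lambda_j$ throughout the epoch. At every cost step $Z_L$ is empty, and the support argument with $j=L+1$ shows that
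$$R:=\sum_{j=1}^L\bar r^j\equiv a^\circ .$$
Put $N=m^3+\sum_j\lambda_j$. The **cost step** adds $\alpha R$ to $z$, where $\alpha$ is a power of two with $\rho/2<\alpha N\le\rho$.

It remains to choose $\xi$. In minimizing a weighted sum of terms $|v_e+\nabla p_e|$, any gap between consecutive values of $p$ that exceeds $\|v\|_\infty$ can be shrunk to $\|v\|_\infty$ without loss. We do this to $p^j$ and translate it to have minimum zero. As $L=O(1)$, all $\|v^j\|_\infty$ are then bounded by a polynomial $M$ independent of $\xi$. Choose $\xi\le1/(mM)$.

Let $W_j$ be the minimum of $\|a^\circ+\nabla p\|_w$ over $G-Y_j$ at the time of the rebuild. By (6), the corresponding minimum for $v^j$ is at most $W_j+\sum_{i<j}\lambda_i$. By shrinking gaps, it is attained by a potential bounded by $mM$. Lemma 2(b) now gives
$$\lambda_j\le2\gamma\Big(W_j+\sum_{i<j}\lambda_i+1\Big). \tag{7}$$

**LEMMA 5.** *The steps can be implemented so that* (2) *holds. The total work in all calls of* REDUCE *is $k^{O(1)}$ times the sum of $m$, the number of steps, and the parameters $s$ of the calls.*

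PROOF. To find the heavy arcs, check $A_j$ directly. For the arcs of $F$, add a multiple of $p^j$ of size between $2\rho\ell_j/\lambda_j$ and $4\rho\ell_j/\lambda_j$ by shifts, and then undo it. Every heavy arc is reported. If $\lambda_j=0$, there are none. Arcs of $Z_j$ are deleted from the structure of level $j$ until its next rebuild.

We store a value $\hat z_e$. It is the sum of a register for $e$ and the changes of $\nabla y_e$ since insertion in each structure currently containing $e$, excluding the structure of Section 4. On deletion from a structure, that change is moved into the register.

A cut step is a toggle. A cost step only adds $\alpha$ to a counter $\alpha_j$ at each level, so that
$$z=\hat z+\sum_j\alpha_j\bar r^j .$$
At the end of an epoch, move $\alpha_j\bar r^j$ into $\hat z$ and reset $\alpha_j$. This uses the registers on $A_j$ and shifts elsewhere. Before an arc is refreshed, its pending amounts are moved into its register. Since $\alpha_j\lambda_j\le\rho\ell_j$ and heavy arcs are excluded, $w_e|z_e-\hat z_e|\le L\rho$.

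Queue an arc whenever it is reported, is deleted from a structure, or has its register changed. After each step and the transfers following it, refresh every queued arc with $w_e|\hat z_e-\bar z_e|\ge\rho$, and empty the queue. Since an arc was last examined, each of the $O(1)$ structures has changed $w_e\hat z_e$ by less than $2\rho$. This proves (2).

The contributions of one step have total norm at most $\rho$, and each refresh requires contributions of norm at least $\rho$ on its arc. So there are no more refreshes than steps, apart from the initial ones.

A rebuild of level $j$, together with its final transfer, costs $k^{O(1)}(|A_j|+\ell_j)$, plus the cost of reinserting previously deleted arcs. An arc of $A_j=Z_{j-1}$ is one of the following: an arc in the support of $a^\circ$, one of the at most $\ell_{j-1}$ heavy arcs of level $j-1$, or an arc refreshed during the current or previous parent epoch. A parent epoch contains $k$ rebuilds, and $s\le k^L$. Summing proves the bound. ∎

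**LEMMA 6.** *A cut step lowers $\Phi$ by at least $\rho^2$, and a cost step raises it by at most $1$. In any round other than the last of its call, the cost steps together lower $\Phi$ by at least $\rho^2k^L$.*

PROOF. By (3), a cut step lowers $\Phi$ by at least $\rho\eta/(4\gamma)-O(\rho^2)\ge\rho^2$.

For cost steps, measure the costs in units of $\sigma/Q$. By (5), $c\equiv a^\circ+b$ on $G$ with $\|b\|_\infty\le2$. Thus $\tilde c=R+b+\nabla q$ for some $q$. Let
$$W=\min_p\|a^\circ+\nabla p\|_w$$
at the time of the step. Complementary slackness gives $\tilde c\cdot(\bar x-x^*)\ge\|\tilde c\|_w$. Also $\|b\|_w\le m^2$, so $\|\tilde c\|_w\ge W-m^2$. Using (4),
$$R\cdot(\bar x-x^*)\ge\|\tilde c\|_w-2m^2-\eta\big(\|\tilde c\|_w+N+m^2\big)\ge W/2-2\eta N .$$
By (3), the step changes $\Phi$ by at most
$$-\frac{\rho W}{4N}+3\eta\rho\le1. \tag{8}$$

Suppose the round is not the last. Then $\nu(a)>\sigma/m$ at its end, and hence throughout it. At all its cost steps,
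$$m^3\le m^{-4}(Q/m-1)\le W\le m^{O(1)} .$$

For $1\le j<L$, call an epoch of level $j$ *steady* if it is not the first within its parent and its minimum of $W$ is at least half that of the preceding epoch. The minimum can halve only $O(\log m)$ times in succession. So a fraction $\Omega(1/\log m)$ of the epochs within every parent are steady. Consequently a fraction $m^{-o(1)}$ of the cost steps lie in steady epochs at all these levels.

Consider such a step. For $j<L$, the arcs outside $Y_j$ kept their weights during the whole preceding epoch of level $j$. Hence $W_j$ is at most the minimum of $W$ over that epoch, which is at most twice the present $W$. Also $W_L=W$. By (7) and $L=O(1)$, we get $N\le m^{o(1)}W$.

Summing (8), the cost steps of the round lower $\Phi$ by at least $k^L\rho\,(m^{-o(1)}-3\eta)\ge\rho^2k^L$. ∎

## 6. Obtaining the solution of problem (IFM)

The following procedure joins Sections 4 and 5. Its input is a vector $a$ with at most $s$ nonzero entries and a number $\sigma\ge0$ with $\nu(c-a)\le\sigma/Q$. On return, $\nu(a)\le\sigma$.

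$\mathrm{SETTLE}(a,s,\sigma)$:

1. If $a=0$, return.
2. Compute $a'$ and $\beta$ by Lemma 4.
3. Call $\mathrm{SETTLE}(a',s/k,\sigma+Q\beta)$.
4. Put $\sigma'=\max(\sigma,\beta/(2Q))$. If $\sigma'>0$, call $\mathrm{REDUCE}(a,s,\sigma')$.
5. If $\sigma'=\sigma$, return. Otherwise go to 2.

The recursive call is legitimate because $\nu(c-a')\le\sigma/Q+\beta$. After it,
$$\nu(a)\le\sigma+Q\beta+\beta\le5Q^2\sigma' ,$$
so (5) holds. After instruction 4 we have $\nu(a)\le\sigma'$, also when $\sigma'=0$. This proves the assertion on return.

We run $\mathrm{SETTLE}(c,m,0)$. At depth $j$ the sparsity parameter is $s_j=m/k^j$, so the depth is $O(1)$.

**LEMMA 7.** *Every fixing agrees with $x^*$, and the run takes $mk^{O(1)}$ operations.*

PROOF. Suppose that an iteration at depth $j$ is followed by another in the same call. Then it ends with $\nu(a)\le\beta/(2Q)<\beta/Q$. By Lemma 4, more than $s_j/k^{18}$ arcs were fixed during it.

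Iterations at one depth are disjoint in time. Their number $I_j$, in any initial part of the run, therefore satisfies
$$I_j\le I_{j-1}+mk^{18}/s_j,\qquad I_{-1}=1 .$$
Hence $\sum_jI_js_j=O(mk^{18})$. Since $k^L\le ks$, the sum of $k^L$ over all calls of REDUCE is $O(mk^{19})$.

Consider the run up to its first wrong fixing, if there is one. In each call of REDUCE, set aside the last or current round. Let $J$ count all cut steps and the cost steps of the other rounds. Lemma 6 gives
$$\Phi\le O(mk^{19})-\rho^2J .$$

Always $|z_e|\le2m^3$, so $\Phi_e\ge-O(\log m)$. Since $x^*$ is integral, a wrong fixing of $e$ would give $\Phi_e\ge m^3-O(\log m)$. This contradicts $\Phi=O(m^2)$, so all fixings are right.

Moreover $\Phi\ge-O(m\log m)$, whence $J\le mk^{O(1)}$. Lemmas 4 and 5 now bound the work. ∎

At the end $\nu(c)=0$, so $c$ is a potential difference on the remaining arcs. All feasible flows with the fixed values therefore have the same cost, and $x^*$ is one of them. One call of (T1) with zero costs finds an integral optimal flow. Choosing $\delta$ small solves (Q) in $O(m^{1+\varepsilon})$ operations.

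PROOF OF THEOREM 2. We use capacity scaling [1]. Let $x$ be an integral optimal circulation for the capacities $\lfloor u/2^{i+1}\rfloor$. Then $2x$ is optimal for twice these capacities. Passing to $\lfloor u/2^i\rfloor$ raises at most $m$ capacities by one, and each increase changes an optimum by at most one unit around a cycle. So some new optimum is within $m$ of $2x$ on every arc. Restricting to this box and subtracting lower bounds gives an instance of (Q) of size $O(m)$. There are $O(\log2U)$ such phases.

To obtain potentials, take the final residual network, which has no negative cycle. Add a source joined to every node at cost zero. Send one unit from the source to every node at minimum cost, giving each arc a capacity equal to the number of nodes. This is another instance of (Q).

Its optimal cost is the sum of the distances from the source, so every arc carrying flow is tight for those distances. Every node is reached by such arcs. A search through them yields all the distances, and these are optimal potentials. ∎

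PROOF OF THEOREM 1. The algorithm has four steps.

*Step 1.* Build the network of Lemma 1.

*Step 2.* Find an optimal circulation by scaling, using SETTLE in each phase.

*Step 3.* Find optimal potentials by one more instance of (Q), and check the bound constraints.

*Step 4.* Compute $y$ from (1). Put $c_e^*=y_i+y_j$ on $S$, and $c_e^*=\max(c_e,y_i+y_j)$ elsewhere.

Lemma 1 and Theorem 2, with a slightly smaller $\varepsilon$, give correctness and the operation count.

The rounds use only numbers of $O(\log m)$ bits. The real data enter through Lemma 4, normal forms, the thresholds $\sigma$, the rounding to $a^\circ$, and the final distances. The recursion has constant depth, and a call never alters its own arguments. Thus every real number formed is a linear combination of input numbers with dyadic coefficients of $O(\log m)$ bits. For rational input, all sizes are polynomial. ∎

## 7. Symmetric transportation problem and other consequences

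The symmetric transportation problem of [18] is (PFM) with the right-hand sides $1$ replaced by arbitrary nonnegative numbers. These numbers do not occur in the complementary slackness conditions of Lemma 1, so the same reduction applies.

**THEOREM 3.** *Given the union of the supports of the prescribed feasible solutions, the inverse symmetric transportation problem with real costs and bounds and integer prices at most $K$ can be solved deterministically in $O(m^{1+\varepsilon}\log2K)$ operations, for every fixed $\varepsilon>0$.*

The flow algorithm also applies to two classical problems.

**THEOREM 4.** *For every fixed $\varepsilon>0$, each of the following can be done deterministically in $O(m^{1+\varepsilon})$ operations on a graph with $m$ edges, no isolated nodes and real costs:*

(i) *find a minimum cost perfect matching in a bipartite graph, if one exists;*

(ii) *in a directed graph, find a negative cycle or compute all distances from a given node.*

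PROOF. In (i), feasibility is tested by (T1), and the problem is then an instance of (Q). In (ii), a minimum cost circulation with unit capacities has negative cost exactly when there is a negative cycle, and its decomposition supplies one. Otherwise apply the distance computation in the proof of Theorem 2 to the nodes reachable from the given node. ∎

The integrality of the prices is used in Lemma 7, where a wrong fixing must be wrong by a whole unit. Our method does not give an $O(m^{1+\varepsilon})$ bound when the prices and the costs are both arbitrary real numbers.
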